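# The Price of Local Edits in Supervised Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised clustering, an algorithm proposes clusterings of $m$ points and a teacher answers with split and merge requests. Awasthi and Zadeh showed that $O((k\log m)^d)$ requests suffice for $k$ axis-parallel rectangles in any fixed dimension $d$. We show that this bound is optimal, for $d\ge2$ and $m\ge k^{d+1}$, among *local* algorithms, which change only the clusters that the teacher names. For all $k,m\ge 2$, the optimal number of requests for local algorithms is $\Theta(\min\{m,(k\log(2+m/k^d))^d\})$. The lower bound holds for randomized algorithms with unlimited running time, even when the target consists of parallel slabs. If $r$ arbitrary reclusterings are allowed, the optimum becomes $\Theta((k\log m)^d/(r+1)^{d-1})$, provided that $k\ge 2^d$, $m\ge k^{d+1}$, and $r+1$ is at most a small constant times $\log m$. Finally, for fixed $k,d\ge 2$, local clustering of linear separators takes $\Theta(\log^d m)$ requests.

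## 1 Introduction

A person who cannot write down the clustering they want can often point to a flaw in a proposed one. Balcan and Blum [BB08] built a model on this observation, in which a teacher inspects a clustering and asks for one cluster to be split or two to be merged. Consider a librarian who reports that one shelf of a catalogue mixes two subjects. She expects that shelf to be fixed. She does not expect the rest of the catalogue to be rearranged. Awasthi, Balcan and Voevodski [ABV17] call an algorithm *local* if it meets this expectation, and they give efficient local algorithms for data satisfying a stability property. We ask what locality costs for geometric concept classes.

Awasthi and Zadeh [AZ10] gave two ways to cluster $k$ rectangles. Their generic algorithm uses $O(kd\log m)$ requests and rebuilds its hypothesis after each one. Their geometric algorithm gradually refines a grid, and uses $O((k\log m)^2)$ requests in the plane and $O((kd\log m)^d)$ in $d$ dimensions. As stated, it also changes clusters that the teacher did not name, but one can avoid this by postponing each cut until it is requested. The exponent $d$ may look like a weakness of the grid. We show that every local algorithm pays it.

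The closest lower bounds we know of are those of [BB08] for algorithms whose hypotheses have few clusters. Our obstacle is different: the instance of Section 3.1 is solved by a non-local algorithm with $d-1$ requests and $k$ clusters per hypothesis. Emamjomeh-Zadeh and Kempe [EK17] extend the generic bound to randomly incorrect feedback, again with a non-local algorithm. Black, Mazumdar, Saha and So [BMSS26] show that $k$ boxes take $\Theta(kd\log(1+m/(kd)))$ *label* queries, and they give a trade-off with the number of adaptive rounds. In their model the learner chooses the questions, whereas here the teacher chooses which flaw to report.

### 1.1 Contributions

Fix $d\ge2$. We prove the following.

1. **A tight bound for local algorithms.** For all $k,m\ge2$, local clustering of rectangles takes $\Theta(\min\{m,(k\log(2+m/k^d))^d\})$ requests (Corollaries 3.4 and 5.2). Thus, among local algorithms and for $m\ge k^{d+1}$, the bounds in Theorem 3.2 and Corollary 3.3 of [AZ10] can be improved only by a factor depending on $d$.

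2. **A trade-off.** Let $k\ge2^d$ and $m\ge k^{d+1}$. An algorithm with at most $r$ non-local edits needs $\Omega((k\log m)^d/(r+1)^{d-1})$ requests whenever $r+1\le ck\log m$, where $c>0$ depends only on $d$ (Theorem 4.2). If also $r+1\le\log m$, a polynomial-time algorithm matches this bound (Corollary 5.2).

3. **Linear separators.** For fixed $k\ge 2$, local clustering of linear separators takes $\Theta(\log^d m)$ requests (Theorem 5.3). Two clusters separated by an axis-parallel hyperplane already require this many.

When $d$ is allowed to grow, our bounds show that no local algorithm for rectangles uses $\mathrm{poly}(k,d,\log m)$ requests, even for $k=2$.

## 2 The model

The algorithm is given $k$ and a set $S\subset\mathbb R^d$ of at most $m$ points. The target is a partition of $S$ into at most $k$ clusters, each the intersection of $S$ with an axis-parallel rectangle. A set is *pure* if it lies within one target cluster, and *impure* otherwise. The following steps repeat until the hypothesis equals the target.

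1. The algorithm presents a partition of $S$, its hypothesis.
2. The teacher requests either $split(h)$ for an impure hypothesis cluster $h$, or $merge(h,h')$ for two hypothesis clusters whose union is pure.

The change from one hypothesis to the next is an *edit*. Following [ABV17], an edit is *local* if every cluster not named in the request remains a cluster. An algorithm is local if all its edits are. There are no other restrictions. The first hypothesis is arbitrary, clusters may have any shape, and the named clusters may be repartitioned into any number of pieces.

Let $Q_r(k,m)$ be the optimal worst-case expected number of requests, over randomized algorithms that make at most $r$ non-local edits in every run. The worst case is over $S$, the target and the teacher. Throughout, $d,k,m\ge 2$, logarithms are binary, and asymptotic notation may hide factors depending on $d$. We write
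$$\lambda=\log(2+m/k^d).$$

Each lower bound uses a finitely supported distribution over targets and teachers. By averaging, we may take the algorithm to be deterministic. We may also assume that all its runs are finite. When several requests satisfy a teacher's rule, the teacher takes the first in a fixed order. Once its rules are exhausted, it makes arbitrary valid requests.

**Fact 2.1.** *A local algorithm that presents a hypothesis with $N$ clusters receives at least $N-k$ requests.*

*Proof.* A local edit lowers the number of clusters by at most one. $\square$

## 3 A lower bound for local algorithms

Our teacher discloses the target slowly. It requests a split only when the information disclosed so far proves the cluster impure, so the request teaches the algorithm nothing further. The algorithm must cut the cluster anyway, and each wrong cut has to be undone later.

### 3.1 Hiding the direction

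Let $S=\{1,\dots,k\}^d$ and let $\pi$ be a uniformly random permutation of the axes. The target groups the points by their coordinate on axis $\pi(d)$. The teacher works in phases $p=1,\dots,d$.

1. The axes $\pi(p),\dots,\pi(d)$ are *live* in phase $p$.
2. While some cluster is non-constant on every live axis, request a split of it.

These requests are valid because $\pi(d)$ is always live.

**Theorem 3.1.** *On this instance, every local algorithm receives at least $k^d/d!-k$ requests in expectation.*

*Proof.* Fix $y\in S$. At the end of phase $p$, the cluster of $y$ is constant on some live axis. Let $i_p$ be the first such axis. It is determined by $\pi(1),\dots,\pi(p-1)$. Hence, with probability $1/d!$, we have $\pi(p)=i_p$ for every $p$.

Only splits are requested, so the cluster of $y$ never grows. On the above event it ends up constant on every axis, and so equals $\{y\}$. The expected number of clusters after phase $d$ is therefore at least $k^d/d!$, and Fact 2.1 applies. $\square$

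Take $k=d^a$ for a fixed integer $a\ge2$, and let $d$ grow. Then $k$ and $d$ are polylogarithmic in $m=k^d$, yet local algorithms need $m^{1-1/a}-k$ requests. A non-local algorithm can simply try the $d$ possible targets.

### 3.2 Hiding the boundaries

To gain a logarithmic factor for each axis, we also disclose the slab boundaries one digit at a time. Fix integers $q,\ell\ge1$, and put
$$B=4d,\qquad L=d\ell,\qquad G=\{0,\dots,qB^L-1\}^d .$$
Write a coordinate as $z=bB^L+\sum_{t=1}^L z[t]B^{L-t}$, with *block* $b\in\{0,\dots,q-1\}$ and *digits* $z[t]\in\{0,\dots,B-1\}$.

For each axis $i$ and block $b$, choose a *threshold* $\theta_{i,b}$ uniformly from block $b$. Choose a uniform permutation $\pi$ of the axes. All these choices are independent. The *window* $W_{i,b}(t)$ is the interval of integers in block $b$ that agree with $\theta_{i,b}$ in their first $t$ digits. A subset of $G$ *straddles* this window if it has a point whose $i$th coordinate is below the window and a point whose $i$th coordinate is above it.

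Divide the steps $t=1,\dots,L$ into $d$ consecutive phases of length $\ell$. For a step $t$ in phase $p$, we use the following terms.

- The *history before step $t$* consists of the first $t-1$ digits of all thresholds, together with $\pi(1),\dots,\pi(p-1)$.
- The *live* axes are $\pi(p),\dots,\pi(d)$. The history determines them as a set.
- A subset of $G$ is *doomed at step $t$* if, for every live axis $i$, it straddles $W_{i,b}(t-1)$ for some $b$.

The next lemma is the core of the paper. Put
$$\mu=\frac{(q\ell/4)^d}{d!},\qquad \rho=\frac1{2\cdot4^d\,d!}.$$

**Lemma 3.2.** *Let $H_1,\dots,H_L$ be partitions of $G$, each refining the previous one. Suppose that each $H_t$ is determined by the history before step $t$ and has no part that is doomed at step $t$. Then $\mathbb E|H_L|\ge\mu$ and $\Pr[|H_L|\ge\mu/2]\ge\rho$.*

*Proof.* We mark certain points and give them weights. We then show that each part of $H_L$ carries little weight, while the expected total weight is large.

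*Marked points.* Fix $y\in G$. Let $b_i$ be the block of $y_i$, and abbreviate $\theta_i=\theta_{i,b_i}$. The part of $H_t$ containing $y$ is not doomed. So there are a live axis $i$ and a side $\sigma\in\{-1,+1\}$ such that this part has no point beyond $W_{i,b_i}(t-1)$ on side $\sigma$. Here $+1$ means above and $-1$ means below. Let $(i(y,t),\sigma(y,t))$ be the first such pair. It is determined by $y$ and the history before step $t$.

Let $e_i$ be the first $t$ with $y_i[t]\ne\theta_i[t]$, or $\infty$ if there is none. Call $y$ *marked* if, for every $p$, the axis $i=\pi(p)$ satisfies
$$e_i\text{ lies in phase }p,\qquad i(y,e_i)=i,\qquad y_i[e_i]=\theta_i[e_i]+\sigma(y,e_i).$$
For a marked point put $\sigma_i=\sigma(y,e_i)$. Its *type* is $(b_i,e_i,\sigma_i)_{i=1}^d$ and its *weight* is $\prod_iB^{e_i-L}$. Let $X$ be the total weight of the marked points.

*Upper bounds on $X$.* Fix the thresholds and $\pi$. A type determines the block and the first $e_i$ digits of each $y_i$. Hence at most $\prod_iB^{L-e_i}$ points have that type, and their total weight is at most 1. There are at most $(2q\ell)^d$ types, so
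$$X\le(2q\ell)^d.\tag{1}$$

Suppose that $h\in H_L$ contains a marked point $y$. Then $h$ lies within the part of $H_{e_i}$ that contains $y$. So the extreme $i$th coordinate of $h$ on side $\sigma_i$ lies between $y_i$ and the end of $W_{i,b_i}(e_i-1)$ on that side. Every integer in this range has block $b_i$ and first differs from $\theta_{i,b_i}$ at digit $e_i$. Thus $h$ and $(\sigma_1,\dots,\sigma_d)$ determine the type of $y$. Each part therefore contains at most $2^d$ types, and
$$X\le2^d|H_L|.\tag{2}$$

*The expectation of $X$.* Fix $\tau=(\tau_1,\dots,\tau_d)$ with $\tau_p$ in phase $p$. Call $y$ *central* for $\tau$ if $y_i[\tau_p]\notin\{0,B-1\}$ for all $i$ and $p$. The fraction of points of $G$ that are central is $(1-\frac1{2d})^{d^2}\ge2^{-d}$.

Fix a central $y$, and consider the event that $y$ is marked with $e_{\pi(p)}=\tau_p$ for all $p$. Expose the digits step by step, and expose $\pi(p)$ at the end of phase $p$. Say that axis $i$ *copies* at step $t$ if $\theta_i[t]=y_i[t]$. The event occurs exactly when the following hold in each phase $p$.

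1. At the steps of the phase before $\tau_p$, every live axis copies.
2. At step $\tau_p$, the axis $j=i(y,\tau_p)$ has $\theta_j[\tau_p]=y_j[\tau_p]-\sigma(y,\tau_p)$, and the other live axes copy.
3. At the remaining steps of the phase, every live axis other than $j$ copies.
4. We have $\pi(p)=j$.

At step $t$, these conditions prescribe $|\{p:\tau_p\ge t\}|$ fresh uniform digits. The prescribed values are determined by the history, and they are legal digits because $y$ is central. Condition 4 has conditional probability $1/(d-p+1)$. So the event has probability $B^{-\sum_p\tau_p}/d!$. When it occurs, $y$ has weight $B^{\sum_p\tau_p-dL}$.

For a fixed $y$, the events for different $\tau$ are disjoint. Summing over the $\ell^d$ choices of $\tau$ and their central points gives
$$\mathbb EX\ \ge\ \ell^d\cdot2^{-d}(qB^L)^d\cdot\frac{B^{-dL}}{d!}\ =\ 2^d\mu .$$
By (2), $\mathbb E|H_L|\ge\mu$. By (1),
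$$\Pr[X\ge2^d\mu/2]\ \ge\ \frac{2^d\mu/2}{(2q\ell)^d}\ =\ \rho,$$
and (2) gives the second claim. $\square$

**Theorem 3.3.** *For every integer $\ell\ge1$ there is a set of $(k-1)^d(4d)^{d^2\ell}$ points on which every local algorithm needs, in the worst case, at least*
$$\frac1{d!}\left(\frac{(k-1)\ell}4\right)^d-k$$
*requests in expectation. This holds even if the target is known to consist of at most $k$ slabs perpendicular to a single axis.*

*Proof.* Take $q=k-1$ and $S=G$. The target cuts $G$ along axis $\pi(d)$ at the $q$ values $\theta_{\pi(d),b}+\frac12$. For $t=1,\dots,L$, the teacher requests splits of clusters that are doomed at step $t$, until none remain. A doomed cluster straddles a window of axis $\pi(d)$, so these requests are valid.

Let $H_t$ be the hypothesis after the requests of step $t$. All requests so far, and hence $H_t$, are determined by the history before step $t$. By locality, each $H_t$ refines the previous one. Lemma 3.2 and Fact 2.1 give the bound. $\square$

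For $k=2$ and $\ell=8d$, the bound is at least $2^d-2$, while $\log m=8d^3\log(4d)$. So no local algorithm uses $\mathrm{poly}(d,\log m)$ requests, even for two clusters.

**Corollary 3.4.** *For fixed $d\ge2$ and all $k,m\ge2$, we have $Q_0(k,m)=\Omega(\min\{m,(k\lambda)^d\})$.*

*Proof.* Let $F=\min\{m,(k\lambda)^d\}$ and
$$\Lambda=\left\lfloor\frac{\log(m/k^d)}{d^2\log(4d)}\right\rfloor.\tag{3}$$
If $\Lambda\ge1$, then $\Lambda=\Omega(\lambda)$, and we apply Theorem 3.3 with $\ell=\Lambda$. Otherwise $\lambda=O(1)$, and we apply Theorem 3.1 with $\min\{k,\lfloor m^{1/d}\rfloor\}$ in place of $k$.

Since $d\ge2$, both cases give a bound of the form $\Omega(A)-\sqrt A$ with $A=\Omega(F)$. This is $\Omega(F)$ once $F$ exceeds a constant. For bounded $F$, note that $Q_0\ge\frac12$, because two points can be clustered in two ways. $\square$

## 4 Allowing non-local edits

A single reclustering can discard all the fragments created above. We therefore make the algorithm play many rounds, and charge it for its fragments at the end of each one.

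The point set will be a union of *islands*, translated so that their bounding boxes are disjoint. Each target cluster lies in one island, and different islands use independent randomness. There are two kinds of island.

- A *slab island* is a copy of $G$, with a target of at most $\kappa=q+1$ slabs chosen as in Theorem 3.3. It hosts one round.
- An *orthant island* hosts $u$ rounds, for a parameter $u$. It is the grid $\{0,\dots,B^{uL}-1\}^d$, with one uniform threshold $\theta_i$ of $uL$ digits on each axis. The $d$ hyperplanes $x_i=\theta_i+\frac12$ cut it into at most $\kappa=2^d$ clusters.

Round $j$ of an orthant island uses digits $(j-1)L+1,\dots,jL$. Consider the points that, on every axis, agree with the threshold in the first $(j-1)L$ digits and have only zeros after digit $jL$. They form a copy of $G$ with $q=1$, and this is the grid $G$ of the round. We also draw a fresh permutation $\pi$ for the round. It serves only to define which sets are doomed.

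In a round of either kind, the teacher acts as follows.

1. Request splits until no cluster meets two islands.
2. For $t=1,\dots,L$, request splits of clusters whose intersection with $G$ is doomed at step $t$, until none remain. Let $\mathcal F$ be the set of clusters that meet $G$ at the end.
3. Expose the last digits of the round. Call $h\in\mathcal F$ *settled* if the randomness exposed so far either proves $h$ impure or identifies a slab or orthant containing it.
4. Pair up as many settled pure clusters as possible, with each pair inside one slab or orthant. Request one merge for each pair and one split for each settled impure cluster.

If the algorithm makes a non-local edit, the teacher abandons the round, exposes the rest of that round's randomness, and moves to the next round.

All these requests are valid. In particular, while the edits are local, each cluster in item 4 is still present when its turn comes. The requests of a round do not depend on the randomness of later rounds.

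**Lemma 4.1.** *Condition on all earlier rounds. With probability at least $\rho/3$, the current round contains a non-local edit or at least $(\mu/8-\kappa)/2$ requests.*

*Proof.* First suppose that the algorithm always edits locally in this round. The hypotheses in item 2, restricted to $G$, satisfy Lemma 3.2. So $|\mathcal F|\ge\mu/2$ with probability at least $\rho$.

In a slab island, every member of $\mathcal F$ is settled. In round $j$ of an orthant island, a cluster is settled unless one of its $2d$ extreme coordinates agrees with the corresponding threshold in all of the first $jL$ digits. The family $\mathcal F$ is determined before digit $jL$ is exposed. Conditionally on the history up to that moment, each member is therefore settled with probability at least $1-2d/B=\frac12$. A random variable in $[0,1]$ with mean at least $\frac12$ is at least $\frac14$ with probability at least $\frac13$.

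Hence at least $\mu/8$ clusters are settled with probability at least $\rho/3$. Item 4 names all but at most $\kappa$ of them, and each request names at most two.

Now take a general algorithm. Modify it, starting with its first non-local edit of the round, so that it answers each split by breaking the cluster into singletons and each merge by merging. The modified algorithm is local in this round, and the round terminates, so the bound above applies to it. The two runs coincide unless the original algorithm makes a non-local edit. $\square$

**Theorem 4.2.** *For every $d\ge2$ there is a $c>0$ such that, if $k\ge2^d$, $m\ge k^{d+1}$ and $r+1\le ck\log m$, then*
$$Q_r(k,m)=\Omega\left(\frac{(k\log m)^d}{(r+1)^{d-1}}\right).$$

*Proof.* Define $\Lambda$ by (3), so that $k^dB^{d^2\Lambda}\le m$. If $c$ is small, the assumptions force $m$ to be large. Since $m/k^d\ge m^{1/(d+1)}$, we then have $\Lambda\ge1$ and $\Lambda=\Omega(\log m)$. We arrange $R=\lceil6(r+1)/\rho\rceil$ rounds.

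*Case $k\ge2R$.* Use $R$ slab islands with $q=\lfloor k/R\rfloor-1\ge k/(3R)$ and $\ell=\Lambda$. There are at most $R(q+1)\le k$ clusters and $Rq^dB^{d^2\Lambda}\le m$ points.

*Case $k<2R$.* Use $g=\lfloor k/2^d\rfloor$ orthant islands with $u=\lceil R/g\rceil$, $q=1$ and $\ell=\lfloor\Lambda/u\rfloor$. Here $1\le g<R$, so $u\le2^{d+2}R/k$, which is at most $\Lambda$ when $c$ is small. There are at most $k$ clusters and $gB^{d^2u\ell}\le m$ points.

In both cases,
$$q\ell\ \ge\ \frac{k\Lambda}{2^{d+3}R}\ =\ \Omega\left(\frac{k\log m}{r+1}\right).$$
By taking $c$ small, we can make $q\ell$ exceed any given constant. Since $d\ge2$ and $\kappa\le\max\{q+1,2^d\}$, it follows that $(\mu/8-\kappa)/2=\Omega((q\ell)^d)$.

In expectation, the event of Lemma 4.1 occurs in at least $R\rho/3\ge2(r+1)$ rounds. At most $r$ rounds contain a non-local edit. So, in expectation, more than $r+1$ rounds contain $\Omega((q\ell)^d)$ requests each. $\square$

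In particular, for $k\ge 2^d$ and $m\ge k^{d+1}$, matching the $O(k\log m)$ requests of the generic algorithm requires $r+1=\Omega(k\log m)$.

## 5 Matching algorithms

### 5.1 An algorithm for clustering rectangles

We keep the grid idea of [AZ10], but cut a cluster only when asked to. To carry information across reclusterings, we place the grid lines using multiplicative weights, in the manner of Littlestone [Lit88] and Clarkson [Cla95].

On each axis, sort the points, breaking ties arbitrarily. Group them into $N\le\lceil m/k^{d-1}\rceil$ consecutive *bins* of at most $k^{d-1}$ points. Each bin starts with weight $\min\{1,k/N\}$. An interval of consecutive bins is *light* if it is a single bin or has weight at most 1.

Let $I=\lfloor8kd\lambda/(r+1)\rfloor+1$. The algorithm runs in epochs, and keeps the weights from one epoch to the next.

1. To start an epoch, partition each axis from left to right into light intervals, making each as long as possible. Present $S$ as one cluster.
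2. On $merge(h,h')$, replace the two clusters by their union.
3. On $split(h)$, apply the first of these rules that fits.
   - **(a)** If $h$ meets two intervals of some axis, cut $h$ into two nonempty pieces at a boundary between intervals.
   - **(b)** Otherwise $h$ lies in one interval $J_i$ on each axis $i$. If some $J_i$ is a single bin, move one point of $h$ to a cluster of its own.
   - **(c)** Otherwise perform a *doubling*: double the weight of every bin in $J_1,\dots,J_d$. Replace each $J_i$ by at most three light intervals, by isolating the first bin, if any, at which its running weight exceeds 1. After every $4kd$ doublings of the whole run, halve all weights. If this was the $I$th doubling of the epoch, start a new epoch. If not, return to (a).

**Theorem 5.1.** *This deterministic algorithm takes polynomial time per request, makes at most $r$ non-local edits, and receives at most*
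$$4(r+1)\left(18kd\Bigl(1+\frac{\lambda}{r+1}\Bigr)\right)^d$$
*requests.*

*Proof.* We first bound the number $D$ of doublings. Call a bin *critical* if it contains the first or last point of a target cluster in the order of its axis. There are at most $2kd$ critical bins.

In rule (c), $h$ contains a point $x$ of some target cluster $C$ and a point $y\notin C$. Since $C$ is cut out by a rectangle, on some axis $y$ comes before all of $C$ or after all of $C$. The first or last point of $C$ then lies between $x$ and $y$ on that axis. So every doubling doubles a critical bin.

Let $\Phi$ be the sum of the logarithms of the critical weights. Initially $\Phi\ge-2kd\lambda$. Only weights of at most 1 are doubled, so $\Phi\le2kd$ always. Each doubling adds at least 1 to $\Phi$, and each halving subtracts at most $2kd$. Hence $D/2\le2kd(1+\lambda)$, which gives $D\le8kd\lambda<(r+1)I$. There are thus at most $r+1$ epochs. The only non-local edits are those that start a new epoch, so there are at most $r$. The bound on $D$ also gives the time bound.

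Next we count intervals. The total weight of an axis starts at no more than $k$, grows by at most 1 per doubling, and is halved after every $4kd$ doublings. So it never exceeds $8kd$. In step 1, any two consecutive intervals have total weight above 1, so there are fewer than $16kd$ intervals per axis. Throughout an epoch, each axis therefore has at most
$$M=16kd+2I\le18kd\bigl(1+\lambda/(r+1)\bigr)$$
intervals.

Finally we count the requests of one epoch. Use the intervals at the end of the epoch to divide $S$ into *atoms*. A point that lies in a single-bin interval on some axis is an atom by itself. The other points are grouped by their grid cell. There are at most $dMk^{d-1}+M^d\le2M^d$ atoms, and every cluster of the epoch is a union of atoms.

A merged cluster is pure and is never split. So the splits form a binary tree with at most $2M^d$ leaves, and fewer than $2M^d$ splits are performed. There are no more merges than splits. Including the request that may end the epoch, there are at most $4M^d$ requests. $\square$

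**Corollary 5.2.** *Fix $d\ge2$. For all $k,m\ge2$,*
$$Q_0(k,m)=\Theta\Bigl(\min\bigl\{m,\ (k\log(2+m/k^d))^d\bigr\}\Bigr).$$
*Under the assumptions of Theorem 4.2, if also $r+1\le\log m$, then*
$$Q_r(k,m)=\Theta\left(\frac{(k\log m)^d}{(r+1)^{d-1}}\right).$$

*Proof.* Starting from singletons and merging on request is local, and takes fewer than $m$ requests. The remaining bounds are Corollary 3.4 and Theorems 4.2 and 5.1. $\square$

### 5.2 An algorithm for clustering linear separators

Suppose now that each target cluster is the intersection of $S$ with a halfspace. We use the weighted cutting lemma [CF90, Mat91]:

> Fix $d$. For every finite weighted set of hyperplanes in $\mathbb R^d$ and every $s>1$, the space can be covered by $O(s^d)$ closed full-dimensional cells, each an intersection of at most $d+1$ halfspaces, such that the hyperplanes meeting the interior of any one cell carry at most a $1/s$ fraction of the weight.

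Let $\mathcal P$ be a set of $O(m^d)$ hyperplanes that avoid $S$ and realize every separation of $S$ by a halfspace. Give each weight 1. The algorithm again uses the reweighting of [Cla95].

1. Compute a cutting with $s=2k$, and record the hyperplanes that bound its cells. Present $S$ as one cluster.
2. On $merge(h,h')$, replace the two clusters by their union.
3. On $split(h)$, group the points of $h$ by their signs ($-$, $0$ or $+$) with respect to all recorded hyperplanes. If there are several groups, separate one from the rest.
4. If there is only one group, then $h$ lies in a cell of the current cutting. Double the weights of the members of $\mathcal P$ that meet the interior of this cell. Compute a new cutting, add its bounding hyperplanes to the record, and repeat step 3.

**Theorem 5.3.** *For fixed $k,d\ge2$, the optimal number of requests for local clustering of at most $k$ linear separators in $\mathbb R^d$ is $\Theta(\log^dm)$.*

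*Proof.* The lower bound is Theorem 3.3 with two clusters, both of which are halfspaces.

The algorithm above is local. If the target has one cluster, it receives no requests. Otherwise, fix for each target cluster a member of $\mathcal P$ that separates it from the other points. In step 4, one of these at most $k$ hyperplanes strictly separates two points of the cell, and so meets its interior. After $D$ doublings, one of them therefore has weight at least $2^{D/k}$. The total weight is at most $|\mathcal P|(1+\frac1{2k})^D\le|\mathcal P|e^{D/(2k)}$. Since $\ln2>\frac12$, we get $D=O(k\log m)$.

Thus $O(k^{d+1}\log m)$ hyperplanes are recorded, and they define $O((k^{d+1}\log m)^d)$ sign classes. No split divides a final sign class. As in Theorem 5.1, the number of requests is at most twice the number of classes. $\square$

## 6 Conclusions and open problems

In every fixed dimension $d\ge2$, we determined up to constant factors how many requests a local algorithm needs to cluster rectangles. For $m\ge k^{d+1}$, the answer is the grid bound of [AZ10]. If also $k\ge2^d$, any constant number of reclusterings saves only a constant factor. We leave three questions open.

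1. Is Theorem 4.2 tight when $k$ is large and $r$ lies between $\log m$ and $k\log m$?
2. Our upper and lower bounds for $Q_0$ differ by a factor depending on $d$. What is the correct dependence?
3. Our lower bounds also hold in the $\eta$ noise model of [AZ10], since a noisy teacher may answer exactly. Can local algorithms cluster rectangles in that model with a number of requests polylogarithmic in $m$, for fixed $k$, $d$ and $\eta$?
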